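# The Price of Transfer in Multi-period Multi-class Packing Problems with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual packing with bandit feedback when arrivals come from $J$ classes, each with its own $d$-dimensional parameters, and share $m$ resources. An estimator that pools the classes may have squared error $\mathcal E/n$ after $n$ rounds, with $\mathcal E$ far below $Jd$. The right amount of exploration depends on $\mathcal E$, which depends on the unknown relation between the classes. We determine the price of not knowing it. Given any estimator and any $v\ge1$, our algorithm has regret $\tilde O\big((1+OPT/B)\sqrt{KT\Psi}\big)$ with $K$ actions, horizon $T$ and budget $B$, where

$$\Psi=v+\mathcal E+\min\Big\{\frac{\mathcal E^2}{v},\ \Big(\frac{J^2d^2}{v}\Big)^{1/3}+\frac{\min(m,J)\,d}{v}\Big\}.$$

A lower bound with two actions matches this whole curve up to logarithmic factors. Both results hold once $T$ exceeds a polynomial in $J$ and $d$. Transfer is therefore free exactly down to $\mathcal E=\sqrt{Jd}$, which covers every unknown rank and every unknown number of clusters. Below that threshold the price can grow polynomially with the number of resources. No non-degeneracy of the contexts is assumed.

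## 1. Introduction

In the linear multi-class multi-period packing problem (LMMP) of Kim, Iyengar and Zeevi (2023), $T$ arrivals are presented one at a time. Each belongs to one of $J$ classes and carries a $d$-dimensional context for each of $K$ actions. The decision-maker skips the arrival or serves it with one action, which earns a reward and draws on $m$ resources with budget $B$ each. Mean outcomes are linear in the context, with parameters specific to the class. Only the outcome of the chosen action is seen.

A main reason to treat the classes together is that they can be learned together. Kim et al. present their estimator as a way of pooling classes, and state a regret bound $\tilde O((OPT/B)\sqrt{JdT})$, where $OPT$ is the reward of an oracle. Their Gram matrices are block diagonal, however, so each class is fitted to its own outcomes, and $Jd$ is simply the number of free parameters. Pooling can do much better. If the $J$ parameter vectors span $r$ dimensions, a suitable estimator has squared error about $\mathcal E/n$ with $\mathcal E=r(J+d)$. Clusters and sparse differences between classes give similar gains. We call $\mathcal E$ the *risk* of the estimator.

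The obstacle is that $\mathcal E$ is unknown. An estimator can adapt to hidden structure at almost no cost, but a bandit algorithm must also decide how much to explore. A regression-based algorithm tuned for risk $v$ guarantees only regret $\sqrt{KT(v+\mathcal E^2/v)}$, even without resource constraints. For general policy classes this trade-off cannot be improved (Marinov and Zimmert, 2021). Under it, an algorithm tuned for rank one loses a factor $\sqrt r$ at rank $r$, and may do far worse than one that never pools. This leads to the question: *"How much regret must a packing algorithm pay for not knowing how well its classes can be pooled?"*

We answer it for a fixed number of actions, up to logarithmic factors. Define

$$\Lambda(v):=\Big(\frac{J^2d^2}{v}\Big)^{1/3}+\frac{(m\wedge J)\,d}{v},\qquad \Psi_v(\mathcal E):=v+\mathcal E+\min\Big\{\frac{\mathcal E^2}{v},\,\Lambda(v)\Big\}.\tag{1}$$

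The contributions are the following.

- We construct a test that certifies the prediction error of an arbitrary estimator under any context distribution (Theorems 4.1 and 4.3). It explores intensively on small panels of classes, chosen so that resource consumption stays balanced.
- We give an algorithm, ABP (Audit on Balanced Panels), with regret $\tilde O\big((1+OPT/B)\sqrt{KT\,\Psi_v(\mathcal E)}\big)$ for any chosen $v\ge 1$ (Theorem 5.1). It knows neither $\mathcal E$ nor $OPT$.
- We prove that no algorithm improves on the curve $\Psi_v$ (Theorem 6.1). In particular, the number of resources can enter polynomially when $\mathcal E$ is unknown, although it enters only logarithmically when $\mathcal E$ is known.
- With $v=\sqrt{Jd}$, a single algorithm attains the minimax regret for all ranks and all numbers of clusters at once, with no eigenvalue or separation condition (Corollary 5.2).

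Complete proofs are given in the Appendix.

## 2. Related Works

Three lines of work bear on the question. The first is bandits with knapsacks (Badanidiyuru et al., 2018). Agrawal and Devanur (2016) treated linear contexts for budgets of order at least $T^{3/4}$, and Chzhen et al. (2023) reached budgets of order $\sqrt T$. Agrawal et al. (2016) treated finite policy classes. Han et al. (2023) and Slivkins et al. (2023) reduced the problem to online regression, and Ben Yahmed (2026) obtained instance-dependent rates. These methods take the complexity of the model, or valid confidence bounds, as an input.

The second line is multi-task bandits, with clusters (Gentile et al., 2014), low rank (Yang et al., 2021) or sparse heterogeneity (Xu and Bastani, 2021; Huang et al., 2023). Each of these papers fixes one form of relatedness, and either is given its size or places conditions on the contexts.

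The third line is model selection. Lattimore (2015) and Marinov and Zimmert (2021) proved that favoring one hypothesis raises the regret under others. For nested linear models without resources, Chatterji et al. (2020) obtained square-root regret when every action has diverse contexts. Foster et al. (2019) and Muthukumar and Krishnamurthy (2022) weakened or removed that condition at the cost of a larger power of $T$. Krishnamurthy et al. (2024) obtained costless selection under gradually increasing complexity and diminishing returns. Foster et al. (2019) is the closest in technique, since it also steers exploration with a quadratic test statistic.

Several ingredients of our proofs are borrowed.

- Quadratic statistics of this kind appear in Dicker (2014) and Kong and Valiant (2018). The square-root-of-dimension threshold is familiar from honest confidence sets (Li, 1989; Carpentier et al., 2018).
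- The use of contexts from all actions and from skipped rounds is suggested by Kim et al. (2023). We use none of their theorems.
- Our policies use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) with online dual updates (Agrawal and Devanur, 2015). The induction over epochs follows Agarwal et al. (2014), Agrawal et al. (2016) and Simchi-Levi and Xu (2022).
- The panels are balanced samples in the sense of Deville and Tillé (2004). They are built with the Gaussian projection of Rothvoss (2017) and analyzed with an identity used by Meyer and Woodroofe (2000). Their unequal sampling rates resemble precision sampling (Andoni et al., 2011).

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The pseudo-inverse of $F$ is $F^\dagger$. Put

$$L:=\lceil c_0\log(2mJdT)\rceil,$$

where $c_0$ is a sufficiently large universal constant. The letter $C$ denotes a universal constant that does not depend on $c_0$ and may change from line to line. The notation $\tilde O$ hides powers of $L$. "With high probability" (w.h.p.) means with probability at least $1-T^{-2}$, conditionally on all inputs of the step in question.

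## 3. Linear Multi-period Packing with Related Classes

In round $t$ the decision-maker sees an arrival $X_t=(j_t,x_{1,t},\dots,x_{K,t})$, with class $j_t\in[J]$ and contexts $x_{k,t}\in\mathbb R^d$. It chooses $a_t\in\{0,1,\dots,K\}$ and observes $Y_t=(Y_t^0,\dots,Y_t^m)$. Here $Y^0_t$ is the reward and $Y_t^i$ is the consumption of resource $i\in[m]$. Action $0$ skips the arrival and has zero context and zero outcome.

Let $1\le B\le T$ and $\rho=B/T$. Once some cumulative consumption exceeds $B-1$, all later arrivals are skipped.

**Assumption 1.** (Independent arrivals) The arrivals are i.i.d. from an unknown distribution.

**Assumption 2.** (Bounded linear outcomes) The conditional law of $Y_t\in[-1,1]^{m+1}$ depends only on $(X_t,a_t)$. For an arrival $X=(j,x_1,\dots,x_K)$ and an action $k$, the mean of coordinate $i$ is

$$f_i(X,k)=\langle\theta_i^{(j)},x_k\rangle\in[0,1].$$

We place no lower bound on the class probabilities or on any eigenvalue.

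A *policy* $\pi$ maps an arrival to a distribution $(\pi_k(X))_{k=0}^K$ over actions. For a function $h(X,k)$ put

$$h(\pi):=\mathbb E\sum_k\pi_k(X)h(X,k),\qquad \|h\|_\pi^2:=\mathbb E\sum_k\pi_k(X)h(X,k)^2 .$$

The oracle reward and the regret are

$$OPT:=T\sup\{f_0(\pi):f_i(\pi)\le\rho\ \text{ for all } i\in[m]\},\qquad \mathcal R_T:=OPT-\mathbb E\sum_{t=1}^TY_t^0 .$$

This oracle uses the realized contexts, as in Agrawal and Devanur (2016). It is at least as strong as the oracle of Kim et al. (2023), which uses only the class. We write $z:=1+OPT/B$.

A *predictor* is a function of $(X,k)$ with values in $[0,1]$ that vanishes at $k=0$. A *model* $g=(g_0,\dots,g_m)$ is a vector of predictors. An *estimator* is any rule that maps a list of triples (arrival, action, scalar outcome) to a predictor. It may pool the classes in any way, and its output need not be linear.

**Definition 3.1.** (Risk) The risk of an estimator on an instance is the least $\mathcal E\ge1$ with the following property. For every policy $\pi$, every $n\le T$ and every $i\in\{0,\dots,m\}$, the predictor $g_i$ fitted to coordinate $i$ of $n$ independent rounds of $\pi$ satisfies

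$$\mathbb P\big(n\|g_i-f_i\|_\pi^2>\mathcal E\big)\le\frac1{(m+1)T^2}.$$

Always $\mathcal E\le T$. The decision-maker is given the estimator but not its risk.

## 4. Proposed Method

The algorithm keeps a working guess $w$ of the risk and doubles it when a test refutes it. We describe the test statistic, then the way its data are collected, and then the algorithm.

### 4.1. Proposed Estimator of the Prediction Error

Fix a model $g'$, a coordinate $i$, a policy $\nu$ and rates $r_1,\dots,r_J\in[0,1]$. In a block of $n$ rounds, each arrival of class $j$ is independently *tagged* with probability $r_j$. Tagged arrivals are served by $\nu$.

Let $\psi(X,k):=(x_k,g_i'(X,k))\in\mathbb R^{d+1}$. Within each class the residual $f_i-g_i'$ is linear in $\psi$. Define

$$F_j:=\sum_{t:\,j_t=j}\sum_k\nu_k(X_t)\,\psi(X_t,k)\psi(X_t,k)^\top,\qquad Z_t:=\mathbb I(t\text{ tagged})\big(Y_t^i-g_i'(X_t,a_t)\big)\psi(X_t,a_t),$$

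$$S:=\sum_{j:\,r_j>0}\frac1{r_j}\sum_{s\ne t:\ j_s=j_t=j}Z_s^\top F_j^\dagger Z_t .\tag{2}$$

The matrix $F_j$ contains the contexts of all actions in all rounds of class $j$, whether tagged, untagged or skipped. For this reason $S$ can be informative even when a class has far fewer than $d$ tagged outcomes. Let

$$W_i(X):=\sum_k\nu_k(X)\big(f_i(X,k)-g_i'(X,k)\big)^2 .$$

**Theorem 4.1.** (Moments of the statistic) Let $\bar S$ be the conditional mean of $S$ given the arrivals of the block. Then $\bar S\ge0$, and for every $\tau>0$,

$$\sum_tr_{j_t}\big(W_i(X_t)\wedge\tau\big)-(d+1)\tau\sum_jr_j\ \le\ \bar S\ \le\ \sum_tr_{j_t}W_i(X_t).$$

The conditional variance of $S$ is at most $16\bar S+32(d+1)\,|\{j:r_j>0\}|$.

### 4.2. Proposed Audit

The noise in $S$ grows with the number of classes examined, so it pays to examine a few classes intensively. In a packing problem this creates a difficulty. Two policies may consume the same totals and still divide them differently among classes. Switching only a few classes from one policy to the other then upsets the budget. We therefore divide the classes fractionally into panels that all have the same effect on every resource.

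Throughout, $N$ is a power of two with $2\le N\le3\sqrt{Jd}$. Thus $\log_2N$ and $H_N:=\sum_{b=1}^N1/b$ are at most $L$. Put

$$J_N:=\min\{J,\ 3J/N+3(m+3)\}.$$

**Lemma 4.2.** (Balanced panels) Given $\hat y_1,\dots,\hat y_J\in\mathbb R^{m+1}$, one can draw random vectors $\phi^1,\dots,\phi^N\in[0,1]^J$ with $\sum_b\phi^b=\mathbf 1$ such that:

(a) for every $b$, $\sum_j\phi_j^b=J/N$ and $\sum_j\phi_j^b\hat y_j=\frac1N\sum_j\hat y_j$;

(b) every $\phi^b$ has at most $J_N$ nonzero entries;

(c) for each fixed $a\in\mathbb R^J$, $\max_b|\langle\phi^b-\mathbf 1/N,a\rangle|\le4L^{3/2}\|a\|_2$ with probability at least $1-4Ne^{-L/2}$.

An *audit* of $g'$ takes such panels, two policies $\mu$ and $\nu$, a block length $n$ and a level $\Gamma$. It consists of $L$ independent trials. Each trial proceeds as follows.

1. Draw a uniform permutation $\sigma$ of $[N]$.
2. Run $L$ blocks of $n$ rounds. An arrival of class $j$ receives tag $b$ with probability $\phi_j^b/\sigma(b)$, and no tag with the remaining probability. Serve tagged arrivals by $\nu$ and the others by $\mu$.
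3. For each block, panel $b$ and coordinate $i$, compute (2) from the tags $b$, with $r_j=\phi_j^b/\sigma(b)$. The trial is *positive for $i$* if some panel has $S>50\Gamma$ in more than half of the blocks.

The audit *rejects* if, for some $i$, more than half of the trials are positive for $i$. Otherwise it accepts.

**Theorem 4.3.** (Guarantee of the audit) Suppose $\Gamma\ge2$ and $\Gamma^2\ge(d+1)J_N$. Let $\tau:=N\Gamma/((d+1)J)$.

(a) If $n\|g_i'-f_i\|_\nu^2\le N\Gamma$ for all $i$, the audit accepts w.h.p.

(b) If $n\,\mathbb E[W_i(X)\wedge\tau]>3000LN\Gamma$ for some $i$, the audit rejects w.h.p.

### 4.3. Proposed Algorithm

We score a vector $y\in[0,1]^{m+1}$ of mean outcomes by

$$U(y):=\rho\log(\rho+y_0)-2\max_{i\in[m]}(y_i-\rho)_+ .$$

This function is concave and $3$-Lipschitz in the maximum norm. At $y_0=OPT/T$ its slope in $y_0$ is $1/z$, which is why no estimate of $OPT$ is needed.

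Let $\Omega$ be the set of $\omega=(\kappa,\lambda)$ with $\kappa\in[\rho/2,1]$, $\lambda\in[0,\infty)^m$ and $\|\lambda\|_1\le2$. Then $U(y)=\min_{\omega\in\Omega}\mathcal L(\omega,y)$, where

$$\mathcal L(\omega,y):=\kappa(\rho+y_0)+\rho\log(\rho/\kappa)-\rho+\sum_{i=1}^m\lambda_i(\rho-y_i),$$

and the minimizing $\kappa$ is $\rho/(\rho+y_0)$.

For a model $g$, define the gap and the coverage by

$$G_g(\pi):=\sup_{\pi'}U(g(\pi'))-U(g(\pi)),\qquad V(\pi,\mu):=\mathbb E\sum_k\frac{\pi_k(X)}{\mu_k(X)} .$$

Write $G:=G_f$ and $A:=K+1$. A policy $\mu$ is an *$\varepsilon$-design* for $g$ if

$$\frac\varepsilon A\,V(\pi,\mu)+G_g(\mu)\le2\varepsilon+G_g(\pi)\quad\text{for every policy }\pi.\tag{3}$$

In particular, $G_g(\mu)\le2\varepsilon$.

A design is computed from stored arrivals $X_1,\dots,X_{n'}$, without outcomes. For $s=1,\dots,n'$ set

$$\pi^s_k(X):=\frac{\varepsilon/A}{\varsigma_s(X)-\mathcal L(\omega_s,g(X,k))},\qquad y_s:=\sum_k\pi_k^s(X_s)\,g(X_s,k).\tag{4}$$

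Here $\varsigma_s(X)$ is the unique number that makes the weights positive with sum one. The points $\omega_s$ are chosen by online convex optimization for the losses $\mathcal L(\cdot,y_s)$, using gradient descent for $\kappa$ and exponential weights for $\lambda$.

**Lemma 4.4.** (Explicit designs) Suppose the stored arrivals are i.i.d. and independent of $g$, and $\varepsilon\ge C\sqrt{L/n'}$. Then w.h.p. $\mu=\frac1{n'}\sum_s\pi^s$ is an $\varepsilon$-design for $g$.

**Algorithm 1.** Audit on Balanced Panels (ABP)

*Input:* an estimator, $v\ge1$, $\rho$ and $L$. Set $w\leftarrow v$, and write $\varepsilon_n:=\sqrt{Aw/n}$.

1. **Start a phase.** Let $N\ge2$ be the least power of two with $(Nw)^2\ge(d+1)J_N$. Set $n\leftarrow1$ and $g\leftarrow0$, and let $\mu$ and $\nu$ be uniform.
2. **Train.** Play $(1-1/N)\mu+\nu/N$ for $n$ rounds. Apply the estimator to each coordinate of these rounds to obtain $g'$.
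3. **Balance.** From the same rounds compute
$$\hat y_j=\frac1n\sum_{t:\,j_t=j}\sum_k\big(\nu_k(X_t)-\mu_k(X_t)\big)g(X_t,k),$$
and draw panels by Lemma 4.2.
4. **Audit** $g'$ with policies $\mu,\nu$, block length $n$ and level $\Gamma=Nw$. If the audit rejects, set $w\leftarrow2w$ and go to step 1.
5. **Plan.** Set $g\leftarrow g'$ and $n\leftarrow2n$. From the arrivals of the audit, compute an $\varepsilon_n$-design $\mu$ and an $N\varepsilon_n$-design $\nu$ for $g$. Go to step 2.

We call one pass through steps 2–5 an *epoch*.

The form of $\Lambda$ can be read from step 1. The policy $\nu$ is $N$ times more costly than $\mu$, but it is used on roughly a $1/N$ fraction of the arrivals. It must expose a total error of $N^2w$, of which an average panel sees $Nw$. This has to exceed the noise $\sqrt{(d+1)J_N}$, and solving for $N$ gives $N^2w\le C(w+\Lambda(w))$.

Apart from calls to the estimator, ABP needs only one-dimensional root finding, linear algebra and convex quadratic programs. It uses the horizon only through $\rho$ and $L$.

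## 5. Regret Analysis

**Theorem 5.1.** (Regret bound of ABP) Suppose Assumptions 1 and 2 hold and $T\ge(Jd)^{3/2}$. For every estimator and every $v\ge1$, ABP satisfies

$$\mathcal R_T\le CL^7\Big(1+\frac{OPT}B\Big)\sqrt{KT\,\Psi_v(\mathcal E)},$$

where $\mathcal E$ is the risk of the estimator on the instance. For smaller $T$ the bound holds with $Jd$ added to the square root.

If $\mathcal E$ is known, the choice $v=\mathcal E$ gives $\Psi_v(\mathcal E)\le3\mathcal E$. If it is not, the choice $v=\sqrt{Jd}$ gives

$$\Psi_v(\mathcal E)\le\mathcal E+3\sqrt{Jd}.$$

Since $J+d\ge2\sqrt{Jd}$, the second term is dominated whenever the structure has at least one parameter per class and one per coordinate.

To make this concrete, let $\Theta\in[-1,1]^{d\times J}$ have columns $\theta^{(j)}$. Let $\mathrm{dof}(\Theta)$ be the smallest of the following numbers:

- $r(J+d)$, where $r\ge1$ bounds the rank of $\Theta$;
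- $qd+J$, where $q$ is the number of distinct columns;
- $d+s$, where $s$ entries must be changed to make all columns equal.

**Corollary 5.2.** (Unknown relation between classes) Suppose also that all entries of the contexts and parameters lie in $[-1,1]$. There is one estimator, depending only on $J$, $d$ and $T$, with which ABP at $v=\sqrt{Jd}$ has regret $\tilde O\big(z\sqrt{KT(\mathcal E_\star+\sqrt{Jd})}\big)$ for $T\ge(Jd)^{3/2}$, where

$$\mathcal E_\star:=\max_i\ \min_{\Theta}\Big\{\mathrm{dof}(\Theta)+T\max_j\|\theta^{(j)}-\theta_i^{(j)}\|_1^2\Big\}.$$

In particular, the regret is $\tilde O(z\sqrt{Kr(J+d)T})$ at rank $r$, and $\tilde O(z\sqrt{K(qd+J)T})$ with $q$ clusters.

Let $K=2$, $d\ge3$, $2\le r\le J\wedge d$ and $2\le q\le J$. Then these two rates are minimax optimal up to logarithmic factors, even among algorithms that know $r$ or $q$, whenever $B$ lies between the respective square root and $T/8$.

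At rank $r$ the regret is thus a vanishing fraction of $OPT$ once $B$ and $OPT$ are well above $\sqrt{Kr(J+d)T}$. For fixed $K$ this can be far below the budget $\sqrt{JdT}$ required by Kim et al. (2023).

The proof of Theorem 5.1 rests on three lemmas. The first reduces regret to the gaps of the policies $\pi_t$ that ABP would use if it were never halted.

**Lemma 5.3.** (From gaps to regret) Let $Q$ be a constant. If $\sum_{t\le T}G(\pi_t)\le Q$ with probability at least $1-C/T$, then $\mathcal R_T\le Cz(Q+\sqrt{TL})$.

Call a model $g$ *$\gamma$-accurate* if $|U(g(\pi))-U(f(\pi))|\le G(\pi)/4+\gamma$ for every policy $\pi$. The second lemma carries accuracy from one epoch to the next.

**Lemma 5.4.** (Propagation of accuracy) Let $g$ be $\gamma$-accurate.

(a) Every policy satisfies $|G_g(\pi)-G(\pi)|\le G(\pi)/4+2\gamma$.

(b) Let $\mu$ be an $\varepsilon$-design for $g$. Suppose that for each $i$ there is a set $\mathcal B_i$ of arrivals with $\mathbb P(\mathcal B_i)\le p$ and $\|(g_i'-f_i)\,\mathbb I(X\notin\mathcal B_i)\|_\mu^2\le s$. Then $g'$ is $\gamma'$-accurate with

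$$\gamma'=\gamma/4+\varepsilon/4+18As/\varepsilon+3p .$$

The third lemma says that the audit is affordable. This is where the balance of the panels is used.

**Lemma 5.5.** (Cost of an epoch) Suppose that, at the start of an epoch, $\mu$ is an $\varepsilon_n$-design and $\nu$ is an $N\varepsilon_n$-design for $g$. Then w.h.p. every policy $\pi$ played in the epoch has $G_g(\pi)\le CL^3\varepsilon_n$.

Lemma 5.4(b) is applied twice in each epoch. Applied to $\mu$ with the unknown risk, it yields the term $\mathcal E^2/v$. Applied to $\nu$ with the certificate from the audit, it yields $\Lambda(v)$.

## 6. Lower Bound

**Theorem 6.1.** (Optimality of the trade-off) There are universal constants $c_1$ and $C$ with the following property. Let $K=2$, $d\ge3$, $a\ge1$ and $c_1L\le v\le\mathcal E\le Jd$. Write $\Psi=\Psi_v(\mathcal E)$, and suppose

$$T\ge\big(d+(m\wedge J)^2\big)\Psi,\qquad\sqrt{T\Psi}\le B\le T/8 .$$

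Then there are an estimator, an instance $I_0$ on which its risk is at most $v$, and a finite family of instances on which its risk is at most $\mathcal E$. All these instances have $OPT\in[T/2,T]$. Every algorithm with

$$\mathcal R_T\le a\,\frac TB\sqrt{Tv}\quad\text{on }I_0$$

has

$$\mathcal R_T\ge\frac1{Ca^2L^2}\,\frac TB\sqrt{T\Psi}\quad\text{on some instance of the family.}$$

The algorithm may know the estimator, the instances, $v$ and $\mathcal E$. On these instances $z$ is of order $T/B$. Taking $a$ polylogarithmic therefore shows that Theorem 5.1 is tight along the whole curve. Two consequences deserve mention.

*The threshold $\sqrt{Jd}$ is sharp.* If $v=\sqrt{Jd}/x$ with $x\ge1$ and $\mathcal E=\sqrt{Jd}$, then $\Psi\ge x^{1/3}\mathcal E$. So, for general estimators, one algorithm can match the known-risk rate at all risks above $v$ if and only if $v$ is at least $\sqrt{Jd}$, up to logarithmic factors.

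*Resources make adaptation harder.* Take $v$ and $d$ polylogarithmic and $\mathcal E=\sqrt J$. Up to logarithmic factors, $\Psi$ is $J^{2/3}$ with one resource and $J$ with $J$ resources. In the hard instances, exploring a class wastes one particular resource, and the most depleted resource stops the process. Concentrating the exploration on a few classes then saves nothing.

## 7. Conclusion

We determined how much regret a multi-class packing algorithm must pay when it does not know how well the classes can be pooled. The price is at most polylogarithmic for an algorithm that aims at risks of $\sqrt{Jd}$ and above. For an algorithm that aims lower, it follows the curve (1), in which classes, dimensions and resources play different roles.

Some limits remain. The dependence on $K$ is not shown to be tight, and the trade-off may differ at short horizons. The factor $T/B$ in the lower bound uses consumption noise of constant variance, as the model of Kim et al. (2023) allows. Nonnegative consumption may permit a milder dependence on a small $\rho$. Finally, the estimator of Corollary 5.2 is an exhaustive search, although Theorem 5.1 applies to any efficient substitute with whatever risk it attains.

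## References

Abe, N. and Long, P. M. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

Agarwal, A., Hsu, D., Kale, S., Langford, J., Li, L., and Schapire, R. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

Agrawal, S. and Devanur, N. R. Fast algorithms for online stochastic convex programming. *SODA*, 2015.

Agrawal, S. and Devanur, N. R. Linear contextual bandits with knapsacks. *NeurIPS*, 2016.

Agrawal, S., Devanur, N. R., and Li, L. An efficient algorithm for contextual bandits with knapsacks, and an extension to concave objectives. *COLT*, 2016.

Andoni, A., Krauthgamer, R., and Onak, K. Streaming algorithms via precision sampling. *FOCS*, 2011.

Badanidiyuru, A., Kleinberg, R., and Slivkins, A. Bandits with knapsacks. *Journal of the ACM*, 2018.

Barron, A. R. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.

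Ben Yahmed, A. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

Carpentier, A., Klopp, O., Löffler, M., and Nickl, R. Adaptive confidence sets for matrix completion. *Bernoulli*, 2018.

Chatterji, N., Muthukumar, V., and Bartlett, P. OSOM: A simultaneously optimal algorithm for multi-armed and linear contextual bandits. *AISTATS*, 2020.

Chzhen, E., Giraud, C., Li, Z., and Stoltz, G. Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. *NeurIPS*, 2023.

Deville, J.-C. and Tillé, Y. Efficient balanced sampling: The cube method. *Biometrika*, 2004.

Dicker, L. H. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

Foster, D. J., Krishnamurthy, A., and Luo, H. Model selection for contextual bandits. *NeurIPS*, 2019.

Foster, D. J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

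Gentile, C., Li, S., and Zappella, G. Online clustering of bandits. *ICML*, 2014.

Han, Y., Zeng, J., Wang, Y., Xiang, Y., and Zhang, J. Optimal contextual bandits with knapsacks under realizability via regression oracles. *AISTATS*, 2023.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H., and Dobriban, E. Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291, 2023.

Joffe, A. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 1974.

Kim, W., Iyengar, G., and Zeevi, A. Improved algorithms for multi-period multi-class packing problems with bandit feedback. *ICML*, 2023. arXiv:2301.13791.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

Krishnamurthy, S. K., Propp, A. M., and Athey, S. Towards costless model selection in contextual bandits: A bias-variance perspective. *AISTATS*, 2024.

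Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

Li, K.-C. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 1989.

Marinov, T. V. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

Meyer, M. and Woodroofe, M. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

Muthukumar, V. and Krishnamurthy, A. Universal and data-adaptive algorithms for model selection in linear contextual bandits. *ICML*, 2022.

Rothvoss, T. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 2017.

Simchi-Levi, D. and Xu, Y. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

Slivkins, A., Sankararaman, K. A., and Foster, D. J. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

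Xu, K. and Bastani, H. Multitask learning and bandits via robust statistics. arXiv:2112.14233, 2021.

Yang, J., Hu, W., Lee, J. D., and Du, S. S. Impact of representation learning in linear bandits. *ICLR*, 2021.

## A. Missing Proofs

### A.1. Proof of Theorem 4.1

Condition on the arrivals. The vectors $Z_t$ are then independent, so it suffices to treat one class $j$ with $r=r_j>0$ and add the results. Sums run over the rounds of that class.

**Step 1. Whitening.** Let $\vartheta=(\theta_i^{(j)},-1)$, so that $f_i-g_i'=\langle\vartheta,\psi\rangle$. Let $M_t$ be the summand of $F_j$ for round $t$, and put

$$R=(F_j^\dagger)^{1/2},\qquad P_t=RM_tR,\qquad q=\sqrt r\,F_j^{1/2}\vartheta,\qquad\xi_t=RZ_t/\sqrt r .$$

The matrix $\sum_tP_t$ is the orthogonal projection onto the range of $F_j$, which contains $q$. Hence $0\preceq P_t\preceq I$ and $\sum_t\operatorname{tr}P_t\le d+1$.

We have $\mathbb EZ_t=rM_t\vartheta$. Since $|Y_t^i-g_i'|\le2$, we also have $\mathbb EZ_tZ_t^\top\preceq4rM_t$. Therefore

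$$\mathbb E\xi_t=P_tq,\qquad\Sigma_t:=\operatorname{Cov}(\xi_t)\preceq4P_t,\qquad q^\top P_tq=rW_i(X_t).$$

The contribution of the class to $S$ is $S_j=\sum_{s\ne t}\langle\xi_s,\xi_t\rangle$.

**Step 2. The mean.** By independence,

$$\bar S_j:=\mathbb ES_j=\|q\|^2-\sum_t\|P_tq\|^2=\sum_tq^\top(P_t-P_t^2)q .$$

Since $0\preceq P_t^2\preceq(1\wedge\operatorname{tr}P_t)P_t$, the $t$-th term lies between $(1-\operatorname{tr}P_t)_+\,rW_i(X_t)$ and $rW_i(X_t)$. This gives nonnegativity and the upper bound. For the lower bound, use $(1-x)_+W\ge(W\wedge\tau)-x\tau$ for $x,W\ge0$, and sum over $t$.

**Step 3. The variance.** With $\tilde\xi_t=\xi_t-\mathbb E\xi_t$,

$$S_j-\bar S_j=2\sum_t\langle(I-P_t)q,\tilde\xi_t\rangle+2\sum_{s<t}\langle\tilde\xi_s,\tilde\xi_t\rangle .$$

All these terms are uncorrelated. Since $\sum_t\Sigma_t\preceq4I$,

$$\operatorname{Var}S_j\le16\sum_tq^\top P_t(I-P_t)^2q+2\operatorname{tr}\Big[\Big(\sum_t\Sigma_t\Big)^2\Big]\le16\bar S_j+32(d+1).\qquad\blacksquare$$

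### A.2. Proof of Lemma 4.2

Start from $\mathbf 1\in\mathbb R^J$ and split every vector in two, $\log_2N$ times.

**Step 1. One split.** Let $\phi$ have support $\mathcal S$ of size $s$. Consider the symmetric polytope

$$\mathcal Q=\Big\{\chi\in[-1,1]^{\mathcal S}:\ \sum_j\chi_j=0,\ \sum_j\chi_j\phi_j=0,\ \sum_j\chi_j\phi_j\hat y_j=0\Big\}.$$

It is cut from the cube by $m+3$ equations. Let $\xi$ be a standard Gaussian vector, and let $\chi$ be the Euclidean projection of $4L\xi$ onto $\mathcal Q$. Let $D$ be the dimension of the smallest face of $\mathcal Q$ containing $\chi$.

The projection map is Lipschitz and piecewise affine. Almost everywhere, its Jacobian is the orthogonal projection onto the directions of that face. Gaussian integration by parts gives

$$4L\,\mathbb ED=\mathbb E\langle\xi,\chi\rangle\le\mathbb E\|\xi\|_1\le s .$$

So $D\le s/(2L)$ with probability at least $1/2$. Resample until this holds. The two children of $\phi$ have entries $\phi_j(1\pm\chi_j)/2$. They sum to $\phi$ and share both sums in (a) equally. This proves (a).

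**Step 2. The supports.** At most $D+m+3$ coordinates of $\chi$ lie in $(-1,1)$. Since $\sum_j\chi_j=0$, at most $s/2$ coordinates equal $1$ and at most $s/2$ equal $-1$. Each child therefore has support of size at most $\frac s2(1+\frac1L)+m+3$. Iterating $\log_2N\le L$ times, with $L\ge3$, gives at most $eJ/N+3(m+3)$. This proves (b).

**Step 3. Concentration.** Given $\phi$, the map $\xi\mapsto\sum_j\chi_j\phi_ja_j$ is odd and $4L\|a\|_2$-Lipschitz. By Gaussian concentration, its absolute value exceeds $x:=4L^{3/2}\|a\|_2$ with probability at most $2e^{-L/2}$. Resampling at most doubles this probability, and there are fewer than $N$ splits.

Suppose no split exceeds $x$. If a vector at depth $l$ satisfies $|\langle\phi-2^{-l}\mathbf 1,a\rangle|\le x$, then its children satisfy the corresponding inequality with bound $x/2+x/2$. Induction proves (c). $\blacksquare$

### A.3. Proof of Theorem 4.3

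Fix $i$. Given $\sigma$, the blocks of a trial are i.i.d. By Theorem 4.1, each statistic has conditional variance at most $16\bar S+32\Gamma^2$. Below, $j$ denotes the class of the random arrival $X$.

**Step 1. Acceptance.** Let $\bar\alpha_b=n\,\mathbb E[\phi_j^bW_i(X)]$, so that $\sum_b\bar\alpha_b\le N\Gamma$. Since

$$\mathbb P\big(\bar\alpha_b/\sigma(b)>4\Gamma\big)\le\bar\alpha_b/(4N\Gamma),$$

with probability at least $3/4$ all panels have $\bar\alpha_b/\sigma(b)\le4\Gamma$. For such $\sigma$, every panel has $\mathbb E\bar S\le4\Gamma$, and so

$$\mathbb E|S|\le4\Gamma+\sqrt{64\Gamma+32\Gamma^2}\le12\Gamma .$$

Thus $\mathbb P(S>50\Gamma)\le1/4$. By Hoeffding's inequality over the blocks, a trial is positive for $i$ with probability at most $1/4+Ne^{-L/8}\le1/3$. By Hoeffding's inequality over the trials, the audit rejects with probability at most $(m+1)e^{-L/18}\le T^{-2}$.

**Step 2. Finding a bad panel.** Let $\alpha_b=n\,\mathbb E[\phi_j^b(W_i(X)\wedge\tau)]$. Under the hypothesis of (b), $\sum_b\alpha_b>3000H_NN\Gamma$. Hence, for some $s\in[N]$, at least $s$ panels have $\alpha_b\ge3000N\Gamma/s$.

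The probability that none of them has $\sigma(b)\le\lceil2N/s\rceil$ is at most $(1-s/N)^{2N/s}\le e^{-2}$. Since $\lceil2N/s\rceil\le3N/s$, with probability at least $1-e^{-2}$ some panel has

$$x:=\alpha_b/\sigma(b)\ge1000\Gamma .$$

**Step 3. Rejection.** For this panel $\sum_jr_j\le J/N$, so $(d+1)\tau\sum_jr_j\le\Gamma$. In particular, the i.i.d. terms of $\sum_tr_{j_t}(W_i(X_t)\wedge\tau)$ lie in $[0,\Gamma]$. This sum has mean $x$ and variance at most $\Gamma x$, so it is below $x/2$ with probability at most $0.004$.

Otherwise $\bar S\ge499\Gamma\ge998$, and Chebyshev's inequality gives

$$\mathbb P(S\le\bar S/2\mid\text{arrivals})\le\frac{64}{\bar S}+\frac{128\Gamma^2}{\bar S^2}\le0.07 .$$

Thus $\mathbb P(S>50\Gamma)\ge3/4$ in each block. A trial is positive for $i$ with probability at least $1-e^{-2}-e^{-L/8}\ge2/3$. The audit accepts with probability at most $e^{-L/18}\le T^{-2}$. $\blacksquare$

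### A.4. Proof of Lemma 4.4

By (4), for every policy $\pi$ and arrival $X$,

$$\frac\varepsilon A\sum_k\frac{\pi_k(X)}{\pi_k^s(X)}=\varsigma_s(X)-\sum_k\pi_k(X)\,\mathcal L(\omega_s,g(X,k)).$$

The left side equals $\varepsilon$ when $\pi=\pi^s$. Subtract that case and integrate over $X$. Since $\mathcal L$ is affine in $y$ and $\mathcal L\ge U$,

$$\frac\varepsilon AV(\pi,\pi^s)\le\varepsilon+\mathcal L(\omega_s,g(\pi^s))-U(g(\pi)).\tag{5}$$

All partial derivatives of $\mathcal L$ in $\omega$ lie in $[-2,2]$. The standard regret bounds for gradient descent and exponential weights therefore give

$$\frac1{n'}\sum_s\mathcal L(\omega_s,y_s)\le U(\bar y)+C\sqrt{L/n'},\qquad\bar y:=\frac1{n'}\sum_sy_s .$$

The conditional mean of $y_s$ given the earlier arrivals is $g(\pi^s)$. Apply Azuma's inequality to $\mathcal L(\omega_s,y_s)$ and to each coordinate of $y_s$. Since $U$ is Lipschitz, w.h.p.

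$$\frac1{n'}\sum_s\mathcal L(\omega_s,g(\pi^s))\le U(g(\mu))+C\sqrt{L/n'}\le U(g(\mu))+\varepsilon .$$

This event does not depend on $\pi$. Averaging (5) over $s$ and using the convexity of $V(\pi,\cdot)$ gives (3). $\blacksquare$

### A.5. Proof of Lemma 5.3

**Step 1. One policy.** Let $o=OPT/T$ and $x=\max_{i\in[m]}(f_i(\pi)-\rho)_+$. Then

$$G(\pi)\ge\rho\log\frac{\rho+o}{\rho+f_0(\pi)}+2x .$$

Following $\pi$ with probability $\rho/(\rho+x)$ and skipping otherwise is feasible, so $f_0(\pi)\le o(1+x/\rho)$. The logarithmic term is therefore at least $-x$. By $\log y\ge1-1/y$, it is also at least $(o-f_0(\pi))/z$. Hence

$$f_i(\pi)\le\rho+G(\pi)\quad(i\in[m]),\qquad f_0(\pi)\ge o-zG(\pi).$$

**Step 2. The halting time.** Put $Q'=Q+C\sqrt{TL}$. By Step 1 and Azuma's inequality, the following holds in the unhalted run with probability at least $1-C/T$: the gaps sum to at most $Q$, and $\sum_{s\le t}Y_s^i\le\rho t+Q'$ for all $t\le T$ and $i\in[m]$.

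On this event the real run is not halted during the first $t_0:=\lfloor T-(Q'+1)/\rho\rfloor_+$ rounds. The expected reward equals $\mathbb E\sum_t\mathbb I(\text{not halted before }t)f_0(\pi_t)$, and all its terms are nonnegative. It is therefore at least $t_0o-zQ-C$. Finally, $(T-t_0)o\le1+z(Q'+1)$. $\blacksquare$

### A.6. Proof of Lemma 5.4

Let $U^\star=\sup_\pi U(f(\pi))$. Accuracy gives

$$U^\star-\tfrac54G(\pi)-\gamma\le U(g(\pi))\le U^\star-\tfrac34G(\pi)+\gamma .$$

Since $\inf_\pi G(\pi)=0$, the supremum of $U(g(\cdot))$ is within $\gamma$ of $U^\star$. This proves (a).

For (b), the Cauchy–Schwarz inequality and $\pi_k^2\le\pi_k$ give $|g_i'(\pi)-f_i(\pi)|\le\sqrt{sV(\pi,\mu)}+p$. By (3) and part (a),

$$V(\pi,\mu)\le\frac A\varepsilon\big(2\varepsilon+\tfrac54G(\pi)+2\gamma\big).$$

Use the Lipschitz constant of $U$ and the inequality $3\sqrt{xy}\le18x+y/8$. This gives

$$|U(g'(\pi))-U(f(\pi))|\le\frac{18As}\varepsilon+\frac18\big(2\varepsilon+\tfrac54G(\pi)+2\gamma\big)+3p\le\frac{G(\pi)}4+\gamma'.\qquad\blacksquare$$

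### A.7. Proof of Lemma 5.5

For $\alpha\in[0,1]$ let $\mu_\alpha=(1-\alpha)\mu+\alpha\nu$. By convexity, $G_g(\mu_\alpha)\le2\varepsilon_n+2\alpha N\varepsilon_n$. This covers the training policy $\mu_{1/N}$.

Let $y_j=\mathbb E\hat y_j$, conditionally on the start of the epoch. Then $\sum_jy_j=g(\nu)-g(\mu)$. The policy $\pi^\sigma$ of a trial satisfies

$$g(\pi^\sigma)=g(\mu)+\sum_b\frac1{\sigma(b)}\sum_j\phi_j^by_j .$$

Take $\alpha=H_N/N$. Lemma 4.2(a) gives

$$g(\pi^\sigma)-g(\mu_\alpha)=\sum_b\frac1{\sigma(b)}\sum_j\Big(\phi_j^b-\frac1N\Big)(y_j-\hat y_j).\tag{6}$$

For each coordinate $i$, the vector $(\hat y_{j,i})_{j\in[J]}$ is an average of $n$ i.i.d. vectors of Euclidean norm at most one. Its distance from its mean has expectation at most $n^{-1/2}$. By the bounded differences inequality, that distance exceeds $C\sqrt{L/n}$ with probability at most $e^{-L}$.

These $m+1$ error vectors are fixed before the panels are drawn, so Lemma 4.2(c) applies to each of them. W.h.p., every coordinate of (6) is then at most $CH_NL^2/\sqrt n$ in absolute value, for all $\sigma$ at once. Since $H_N\le L$ and $n^{-1/2}\le\varepsilon_n$, we obtain $G_g(\pi^\sigma)\le CL^3\varepsilon_n$. $\blacksquare$

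### A.8. Proof of Theorem 5.1

Consider the unhalted run, continued to the end of the epoch that contains round $T$. It has at most $T$ epochs, each with $n\le T$.

**Step 1. The number of panels.** If $N>2$, then $N/2$ fails the condition in step 1 of ABP. Using $d+1\le2d$ and $3(m+3)\le12m$,

$$N^2w^2<8d\min\{J,\ 6J/N+12m\}\le48Jd/N+96(m\wedge J)d .$$

So either $N^3w^2\le96Jd$ or $N^2w^2\le192(m\wedge J)d$. In all cases, including $N=2$,

$$N\le3\sqrt{Jd},\qquad N^2w\le C\big(w+\Lambda(w)\big).\tag{7}$$

**Step 2. The good event.** The uniform policy is an $\varepsilon$-design for the zero model, for every $\varepsilon$. In step 5 the $L^2n/2$ stored arrivals are independent of the new model, and $\varepsilon_n\ge\sqrt{2/n}$. So Lemma 4.4 applies once $c_0$ is large.

By a union bound, with probability at least $1-C/T$ every epoch satisfies the conclusions of Lemma 4.4, Theorem 4.3 and Lemma 5.5, and the inequality defining the risk. We work on this event.

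The training policy dominates both $\mu/2$ and $\nu/N$. Hence, for all $i$,

$$n\|g_i'-f_i\|_\mu^2\le2\mathcal E,\qquad n\|g_i'-f_i\|_\nu^2\le N\mathcal E.\tag{8}$$

By Theorem 4.3(a), no audit rejects once $w\ge\mathcal E$. Thus $v\le w\le v+2\mathcal E$ throughout. There are at most $L$ phases, each with at most $L$ epochs.

**Step 3. Accuracy within a phase.** Put

$$\varphi_n:=\min\big\{\varepsilon_n(1+\mathcal E/w),\ N\varepsilon_n+Jd/n\big\}.$$

Then $\varepsilon_n\le\varphi_n\le2\varphi_{2n}$ and $\varphi_1\ge1$. Suppose the model at the start of an epoch is $\gamma$-accurate and the audit accepts.

First apply Lemma 5.4(b) to $\mu$, with $s=2\mathcal E/n$ from (8) and $p=0$. It gives

$$\gamma'\le\gamma/4+C\varepsilon_n(1+\mathcal E/w).$$

Next, Theorem 4.3(b) shows that $n\,\mathbb E[W_i\wedge\tau]\le3000LN^2w$ for all $i$. With $\mathcal B_i=\{W_i>\tau\}$, we may therefore apply Lemma 5.4(b) to $\nu$ with

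$$s=3000LN^2w/n,\qquad p=s/\tau=3000L(d+1)J/n .$$

It gives

$$\gamma'\le\gamma/4+CL(N\varepsilon_n+Jd/n).$$

So the next model is $(\gamma/4+CL\varphi_n)$-accurate. The zero model is $3$-accurate. Since $\varphi_n\le2\varphi_{2n}$, induction shows that the model at the start of the epoch with block length $n$ is $4CL\varphi_n$-accurate.

**Step 4. Summing the gaps.** By Lemmas 5.5 and 5.4(a), every policy played in that epoch has $G(\pi)\le CL^3\varphi_n$. This includes an epoch that ends in rejection.

The epoch contains $T_n\le\min\{T,2L^2n\}$ of the first $T$ rounds. Hence $T_n\varepsilon_n\le L\sqrt{2ATw}$ and $T_nJd/n\le2L^2Jd$. Sum over at most $L^2$ epochs, using (7), $v\le w\le v+2\mathcal E$ and the fact that $\Lambda$ is decreasing:

$$\sum_{t\le T}G(\pi_t)\le CL^7\Big[\sqrt{KT(v+\mathcal E)}+\min\Big\{\mathcal E\sqrt{KT/v},\ \sqrt{KT\Lambda(v)}+Jd\Big\}\Big].$$

Finally, $v+\Lambda(v)\ge\sqrt{Jd}$ for every $v$. If $T\ge(Jd)^{3/2}$, it follows that $Jd\le\sqrt{T(v+\Lambda(v))}$, so the term $Jd$ is absorbed. Lemma 5.3 completes the proof. $\blacksquare$

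### A.9. Proof of Theorem 6.1

Use the estimator of Lemma B.1. Spread half of its prior uniformly over the mean functions of $I_0$, and half over those of the family, all clipped to $[0,1]$. There is a universal $c_2\in(0,1/3]$ such that, for $c_1$ large, both risk requirements hold whenever the family has at most $e^{c_2\mathcal E}$ members. It remains to construct such a family.

**Step 1. A template.** Let $d_0=d-2$ and $m_0=m\wedge J$. Resources beyond $m_0$ are never consumed. Each class $j$ is assigned a *sector* $i(j)\in[m_0]$.

An arrival carries a vector $\xi\in\mathbb R^{d_0}$, and its two contexts are $(1,0,\mathbf 0)$ and $(1,1,\xi)$. Both actions earn reward $1$. Action 1 consumes exactly $2\rho$ of each resource $i\in[m_0]$. Action 2 consumes

$$2\rho+m_0\Delta\,\mathbb I(i=i(j))-\zeta/2 .$$

Here $\Delta\ge0$, and $\zeta\in\{\pm1\}$ is one random sign common to all resources. Its mean is $2h$, where $h=h(j,\xi)$ is linear in $\xi$.

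We require $|h|\le\rho$, $m_0\Delta\le1/4$, and a symmetric distribution for $h$. If $\Delta>0$, we also require the sector to be uniform and independent of $h$. Assumptions 1 and 2 then hold.

Let $\bar h=\mathbb E(h-\Delta)_+\le\rho$. Consider the policy that plays action 2 when $h>\Delta$, which has probability at most $1/2$. It also plays action 1 often enough to serve a total fraction $(\rho+\bar h)/(2\rho)\in[1/2,1]$ of the arrivals. Its mean consumption of each resource in $[m_0]$ is exactly $\rho$. So $2\rho\,OPT\ge B+T\bar h$, and $OPT\in[T/2,T]$.

Let $N_i$ count the plays of action 2 in sector $i$. On every sample path and for every $i\in[m_0]$,

$$2\rho\sum_tY_t^0+m_0\Delta N_i-\tfrac12\sum_{t:\,a_t=2}\zeta_t\le B .$$

Take the maximum over $i$ and then expectations. This gives

$$2\rho\,\mathcal R_T\ge T\bar h+m_0\Delta\,\mathbb E\max_iN_i-\mathbb E\sum_t\mathbb I(a_t=2)h_t .\tag{9}$$

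Since $m_0\max_iN_i\ge\sum_iN_i$, it follows that

$$2\rho\,\mathcal R_T\ge\mathbb E\sum_t\big[(h_t-\Delta)_+-\mathbb I(a_t=2)(h_t-\Delta)\big],\tag{10}$$

and every bracket is nonnegative.

**Step 2. The cost of learning.** Let $\mathcal C\subseteq[J]\times[d_0]$ be nonempty, with $\sqrt{T|\mathcal C|}\le B$. Take $\Delta=0$ and $\eta=\sqrt{|\mathcal C|/(24T)}$. An arrival picks $(j,l)\in\mathcal C$ uniformly and has $\xi=\pm e_l$ with a fair sign. For $s\in\{\pm1\}^{\mathcal C}$ put $h=\eta s_{jl}\xi_l$.

Signs with means $2\eta$ and $-2\eta$ have Kullback–Leibler divergence at most $12\eta^2$. Flipping one entry of $s$ therefore changes the law of the history by divergence at most $12\eta^2T/|\mathcal C|=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

For uniform $s$, in each round $\mathbb I(a_t=2)\ne\mathbb I(h_t>0)$ with probability at least $1/4$. Each such round contributes $\eta$ to (10). Hence one of these $2^{|\mathcal C|}$ instances has

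$$\mathcal R_T\ge\frac1{40}\,\frac TB\sqrt{T|\mathcal C|}.\tag{11}$$

**Step 3. The hard family.** For a small universal $c>0$, put

$$u:=\frac{c}{a^2L^4}\min\Big\{\frac{\mathcal E^2}v,\ \Lambda(v)\Big\}.$$

If $u<1280^2a^2v$, then $\Psi\le Ca^4L^4\mathcal E$. In that case (11) with $|\mathcal C|=\lfloor c_2\mathcal E\rfloor$ proves the theorem, with any template instance as $I_0$. So assume $u\ge1280^2a^2v$, and set

$$\Delta=\sqrt{u/T},\qquad\bar n=\frac{16a\sqrt{Tv}}\Delta\le\frac T{80},\qquad k=\big\lceil577aL\sqrt{uv}\big\rceil,\qquad p=2e^{-L/2}\le\frac1{1000T}.$$

Then $k\ge36L\Delta^2\bar n+1$. For small $c$, the hypotheses on $T$ and $B$ give

$$6\Delta\sqrt d\le1,\qquad m_0\Delta\le1/4,\qquad3\Delta\sqrt L\le\rho .$$

Let the class be uniform on $J_0=m_0\lfloor J/m_0\rfloor\ge J/2$ classes, split into $m_0$ equal sectors. Let $\xi$ be uniform on $\{\pm1\}^{d_0}$. The instance $I_0$ has $h=0$.

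Let $s=(s^{(j)})_j\in\{\pm1\}^{J_0d_0}$ have $2k$-wise independent uniform entries. The usual construction (Joffe, 1974) evaluates a random polynomial of degree less than $2k$ over a field of characteristic two with between $Jd$ and $2Jd$ elements, and keeps one bit of each value. It takes at most $(2Jd)^{2k}$ values. This is at most $e^{c_2\mathcal E}$ for small $c$, because $k\le578\sqrt c\,\mathcal E/L$.

The *ideal environment* $s$ has the same arrivals as $I_0$ and

$$h=3\Delta\langle s^{(j)},\xi\rangle/\sqrt{d_0}.$$

It is well defined because $|2h|\le1$. The *instance* $I_s$ is obtained from it by conditioning each arrival on $|h|\le3\Delta\sqrt L$. This event fails with probability at most $p$, and the law of $h$ is the same in every class. So $I_s$ fits the template, and its histories are within total variation $Tp$ of the ideal ones.

**Step 4. Little exploration on $I_0$.** By (9) and the assumed regret bound,

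$$\mathbb E\max_iN_i\le\frac{2a\sqrt{Tv}}{m_0\Delta}=\frac{\bar n}{8m_0}\quad\text{on }I_0 .$$

So the event $\mathcal A=\{\max_iN_i\le\bar n/m_0\}$ has probability at least $7/8$ on $I_0$.

Modify the algorithm so that it skips forever as soon as it is about to violate $\mathcal A$. In every environment, $\mathcal A$ is the event that this modification is never triggered. Let $P_0$ and $P_s$ be the laws of the modified history, including the algorithm's random seed, on $I_0$ and in the ideal environment $s$. Let $\bar P$ be the average of $P_s$ over $s$.

**Step 5. The posterior mean is small.** Let $\ell_t$ be the likelihood ratio of $P_s$ to $P_0$ after $t$ rounds. Under $P_0$, given the past, the arrival and the action, the mean square of its one-step factor is

$$1+4h_t^2\,\mathbb I(a_t=2)\le e^{36L\Delta^2\mathbb I(a_t=2)}\Big(1+\mathbb I\big(|h_t|>3\Delta\sqrt L\big)\Big).$$

Hence $\ell_t^2(1+p)^{-t}\exp\big(-36L\Delta^2\sum_{t'\le t}\mathbb I(a_{t'}=2)\big)$ is a $P_0$-supermartingale. Action 2 is played at most $\bar n$ times, so

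$$\mathbb E_0\,\ell_T^2\le\exp(36L\Delta^2\bar n+1)\le e^k .$$

Let $\bar s_t$ be the posterior mean of $s$ after $t$ rounds. It is a $\bar P$-martingale, and Lemma B.2 gives

$$\bar{\mathbb E}\|\bar s_t\|^2\le\bar{\mathbb E}\|\bar s_T\|^2\le ek.\tag{12}$$

**Step 6. The mixture is close to $I_0$.** A sign with mean $x$ has divergence at most $x^2$ from a fair sign. By the chain rule,

$$\mathrm{KL}(\bar P\|P_0)\le\frac{36\Delta^2}{d_0}\,\bar{\mathbb E}\sum_t\mathbb I(a_t=2)\big\langle\bar s_{t-1}^{(j_t)},\xi_t\big\rangle^2 .$$

We bound the right side in two ways.

First, drop the indicator and average over the arrival, which is independent of the past. By (12) and $J_0d_0\ge Jd/6$,

$$\mathrm{KL}(\bar P\|P_0)\le\frac{36\Delta^2T\,ek}{J_0d_0}\le\frac{CaL\,u^{3/2}v^{1/2}}{Jd}.\tag{13}$$

Second, the squared inner product is at most $L\|\bar s_{t-1}^{(j_t)}\|^2$ except with conditional probability $p$, and it is always at most $d_0^2$. Let $\bar s_t^{[i]}$ be the part of $\bar s_t$ belonging to sector $i$. Each sector has at most $\bar n/m_0$ plays of action 2. So Doob's inequality and (12) give

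$$\bar{\mathbb E}\sum_t\mathbb I(a_t=2)\|\bar s_{t-1}^{(j_t)}\|^2\le\frac{\bar n}{m_0}\sum_i\bar{\mathbb E}\max_t\|\bar s_t^{[i]}\|^2\le\frac{4ek\bar n}{m_0}.$$

Using $36L\Delta^2\bar n\le k$ and $36\Delta^2d_0\le1$, we obtain

$$\mathrm{KL}(\bar P\|P_0)\le\frac{4ek^2}{m_0d_0}+Tp\le\frac{Ca^2L^2uv}{m_0d}+\frac1{1000}.\tag{14}$$

If the first term of $\Lambda(v)$ is the larger one, (13) is at most $Cc^{3/2}$. Otherwise (14) is at most $Cc+1/1000$. For small $c$ the divergence is at most $1/32$ in both cases. Pinsker's inequality then gives $\bar P(\mathcal A)\ge3/4$.

**Step 7. The regret.** By Step 6, for some $s$ the original algorithm satisfies $\mathcal A$ with probability at least $3/4-Tp$ on $I_s$.

A normalized sum of independent signs has fourth moment at most $3$. By symmetry and the Paley–Zygmund inequality, on $I_s$,

$$\mathbb P(h\ge2\Delta)\ge\frac{25}{486}-p\ge\frac1{20}.$$

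By Chebyshev's inequality, at least $T/40$ rounds have $h_t\ge2\Delta$, except with probability $80/T$. This exception is below $1/5$, since $T\ge c_1L$.

On $\mathcal A$, action 2 is played at most $T/80$ times. So with probability at least $1/2$, at least $T/80$ rounds each contribute $\Delta$ or more to (10). Hence

$$\mathcal R_T\ge\frac{\Delta T}{320\rho}=\frac1{320}\,\frac TB\sqrt{Tu}.$$

If $\min\{\mathcal E^2/v,\Lambda(v)\}\ge\mathcal E$, then $u\ge c\Psi/(3a^2L^4)$ and the theorem follows. Otherwise $\Psi\le3\mathcal E$, and we use the family of Step 2 with $|\mathcal C|=\lfloor c_2\mathcal E\rfloor$ instead. $\blacksquare$

### A.10. Proof of Corollary 5.2

**Step 1. Upper bound.** Each value of $r$, $q$ or $s$ defines a set of matrices, and there are $O(Jd)$ such sets. Each set has an entrywise $1/(dT)$-net whose logarithmic size is at most $CL$ times the corresponding count $r(J+d)$, $qd+J$ or $d+s$:

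- For rank $r$, write $\Theta=PQ^\top$, where $P$ has at most $r$ orthonormal columns, and round both factors. Their entries are bounded by $\sqrt d$.
- For $q$ clusters, record the label of each class and round the $q$ centers.
- For $s$ changed entries, record their positions, and round their values and the common column.

Give the nets equal prior mass, spread uniformly within each net, and clip predictions to $[0,1]$. Lemma B.1 gives risk at most $CL\mathcal E_\star$. Now apply Theorem 5.1.

**Step 2. Optimality.** Apply (11). Let $\mathcal C$ consist of $r-1$ classes with all $d_0$ coordinates, or of all $J$ classes with $(r-1)\wedge d_0$ coordinates. In both cases the parameter matrices have rank at most $r$. The larger set has size of order $r(J+d)$.

Likewise, $q-1$ classes with all coordinates, or all classes with one coordinate, give at most $q$ distinct columns. The larger set has size of order $qd+J$. $\blacksquare$

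## B. Technical lemmas

The first lemma is standard complexity regularization (Barron, 1991). We include the short proof.

**Lemma B.1.** (Penalized least squares) Let $\mathsf p$ be a prior on a finite list of predictors. Consider the estimator that minimizes $\sum_t(y_t-g(X_t,a_t))^2+20\log(1/\mathsf p(g))$ over the list. Its risk is at most

$$C\max_i\min_g\big\{T\|g-f_i\|_\infty^2+\log(1/\mathsf p(g))+L\big\},$$

where $\|\cdot\|_\infty$ is the essential supremum over arrivals and actions.

*Proof.* Fix $i$, $\pi$ and $n$, and let $\delta=1/((m+1)T^2)$. The excess loss $\ell_t(g)=(y_t-g)^2-(y_t-f_i)^2$ has mean $\|g-f_i\|_\pi^2$ and variance at most $16\|g-f_i\|_\pi^2$. It differs from its mean by at most $5$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $g$ satisfies

$$\Big|\sum_t\ell_t(g)-n\|g-f_i\|_\pi^2\Big|\le\frac n2\|g-f_i\|_\pi^2+20\log\frac2{\delta\,\mathsf p(g)} .$$

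Comparing the minimizer $\hat g$ with any $g$ gives

$$\frac n2\|\hat g-f_i\|_\pi^2\le\frac{3n}2\|g-f_i\|_\pi^2+40\log\frac2{\delta\,\mathsf p(g)}.\qquad\blacksquare$$

**Lemma B.2.** (Posterior mean under limited independence) Let $k\ge2$, and let $s$ be a random sign vector with $2k$-wise independent uniform entries. Given $s$, let an observation $O$ have law $P_s$. Suppose $\ell_s=dP_s/dP_0$ satisfies $\mathbb E_0\ell_s^2\le e^k$ for every $s$. Then

$$\mathbb E\big\|\mathbb E[s\mid O]\big\|_2^2\le ek .$$

*Proof.* Let $a(O)$ be a unit vector in the direction of $\mathbb E[s\mid O]$, chosen arbitrarily if that mean is zero. Write $\mathbb E'$ for expectation when $O\sim P_0$ is independent of $s$. By Jensen's and Hölder's inequalities,

$$\mathbb E\big\|\mathbb E[s\mid O]\big\|^2\le\mathbb E'\big[\ell_s\langle a(O),s\rangle^2\big]\le\big(\mathbb E'\ell_s^{k/(k-1)}\big)^{(k-1)/k}\big(\mathbb E'\langle a(O),s\rangle^{2k}\big)^{1/k}.$$

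Jensen's inequality under the joint law of $(s,O)$ gives $\mathbb E'\ell_s^{k/(k-1)}\le(\mathbb E'\ell_s^2)^{1/(k-1)}$. So the first factor is at most $e$.

The moment in the second factor is the same as for fully independent signs. It is therefore at most $(2k-1)!!\le k^k$. $\blacksquare$
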